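# Sinusoidal Networks Initialised with Zero Biases Learn Features at Infinite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The initialisation of Combette, Venaille and Pustelnik for `SIREN` sets every bias to zero. The network thus starts as an odd function, although the signals it must fit on centred grids are not odd. We ask how it learns their even part, and prove that it leaves the Neural Tangent Kernel (NTK) regime to do so, however wide it is. For gradient flow on the squared loss in the standard parametrisation, with two or more hidden layers, infinite-width training is lazy if and only if the labels are odd on every antipodal pair of inputs. Otherwise the pre-activations of every hidden layer after the first move by a width-independent amount. For a small even part, we prove convergence and compute this displacement to leading order. With one hidden layer, we find the learned even function for targets of any size. It extrapolates a cosine of large amplitude from four samples, which the NTK interpolant cannot do.

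## 1 Introduction

### 1.1 Context and Motivation

Networks with sine activations (Sitzmann et al., 2020) represent a signal as a function of its coordinates. Combette et al. (2025) determined the weight and bias variances that keep their gradients stable in depth. Among these, they recommend hidden weights of variance $1/N$ and zero biases, where $N$ is the width. They describe early training by freezing the NTK at initialisation.

With zero biases, the network is odd for every value of the weights. On a grid centred at the origin, the even half of an image can therefore be reached at first only through the biases. These contribute a term of order $1$ to the NTK, against order $N$ for the weights. One might expect the even half to be learned by the same linear dynamics, $N$ times more slowly. We show that this is false. On the slow time scale, the even part of the network has the scalings of the maximal-update parametrisation, and it drives the hidden features.

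### 1.2 Related Work

**Sinusoidal networks.** Belbute-Peres and Kolter (2022) interpret the `SIREN` NTK as a low-pass filter. Combette et al. (2026) compute the large-depth NTK at the zero-bias critical point. They use the NTK parametrisation, in which weight and bias gradients have the same order in $N$.

**Lazy training.** Wide networks follow their linearisation when the limiting kernel is positive definite (Jacot et al., 2018; Chizat et al., 2019). Lee et al. (2019) cover the standard parametrisation, under a full-rank hypothesis that fails here. Yang and Hu (2021) show that this parametrisation has no stable feature-learning limit over a fixed number of steps, and they introduce the maximal-update parametrisation as a remedy. Large steps can also break the kernel regime (Lewkowycz et al., 2020; Haas et al., 2025). Our result uses neither rescaling nor large steps.

**Parity and time scales.** Basri et al. (2019) found a parity obstruction for bias-free two-layer ReLU networks and removed it, within the kernel regime, by adding biases. Berthier et al. (2023) study separated time scales in two-layer mean-field networks.

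**Implicit bias.** The hyperbolic sine of Section 4 is the one found by Woodworth et al. (2020) for diagonal linear networks. The dual-certificate argument used there comes from super-resolution (de Castro and Gamboa, 2012; Candès and Fernandez-Granda, 2014).

### 1.3 Contributions

- A necessary and sufficient condition for lazy training with at least two hidden layers (Theorem 3.1). To our knowledge, this is the first proof that gradient flow on the unregularised squared loss can learn features at infinite width in the standard parametrisation.
- Convergence to zero loss for a small even part, with an explicit formula for the learned features (Theorem 3.2).
- The learned even function for one hidden layer and arbitrary labels (Theorem 4.1).

## 2 Preliminaries

### 2.1 Network, data and training

The network has $L-1$ hidden layers of width $N$, input $x\in\mathbb R^{n_0}$ and scalar output:
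$$z_1=W_1x+b_1,\qquad z_\ell=W_\ell\sin z_{\ell-1}+b_\ell,\qquad \Psi_\theta(x)=z_L. \tag{1}$$
Write $\theta=(W,b)$. The initial point $\theta^0=(W^0,0)$ is that of Combette et al. (2025). Its weights are independent, uniform on $[-\omega_0/n_0,\omega_0/n_0]$ in $W_1^0$ and uniform on $[-\sqrt{3/N},\sqrt{3/N}]$ elsewhere.

Fix nonzero points $x_1,\dots,x_n$ with $x_i\ne\pm x_j$ for $i\neq j$. The training inputs are
$$\mathcal D=\{x_1,\dots,x_n\}\cup\{-x_1,\dots,-x_m\},\qquad 0\le m\le n.$$
A centred grid with an even number of points per side has $m=n$. All parameters follow
$$\dot\theta=-\nabla\mathcal L,\qquad \mathcal L=\tfrac14\sum_{x\in\mathcal D}(\Psi_\theta(x)-y(x))^2.$$
The superscript "lin" refers to the same flow for the linearisation of $\Psi_\theta$ at $\theta^0$.

We use $|\cdot|$ and a dot for Euclidean or Frobenius norms and products. For $f,g\in\mathbb R^N$, the product $fg$ is entrywise, and
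$$\langle f,g\rangle=f^\top g/N,\qquad f\otimes g=fg^\top/N,\qquad \|f\|_q^q=N^{-1}\textstyle\sum_a|f_a|^q,\qquad \|f\|=\|f\|_2 .$$
Limits are taken as $N\to\infty$ with depth and data fixed, and "w.h.p." means with probability tending to one. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$, $\omega_0$ and the inputs, unless stated otherwise.

### 2.2 Even and odd parts

For $i\le m$, put
$$E_i=\tfrac12(\Psi(x_i)+\Psi(-x_i)),\qquad O_i=\tfrac12(\Psi(x_i)-\Psi(-x_i)).$$
For $i>m$, put $O_i=\Psi(x_i)/\sqrt2$. Define $y^e\in\mathbb R^m$ and $y^o\in\mathbb R^n$ from the labels in the same way, and set
$$Y=|y^e|,\qquad r=y^e-E,\qquad \mu=\sqrt N(y^o-O),\qquad \lambda(t)=\int_0^tr .$$
Then
$$\mathcal L=\frac{|r|^2}2+\frac{|\mu|^2}{2N},\qquad \dot\theta=\sum_{i\le m}r_i\nabla E_i+\sum_{i\le n}\mu_i\frac{\nabla O_i}{\sqrt N}. \tag{2}$$

Let $K_\ell^{ij}=\mathbb E\sin u^i\sin u^j$ and $C_\ell^{ij}=\mathbb E\cos u^i\cos u^j$. Here $u^i=w\cdot x_i$ for $\ell=1$, with $w$ a row of $W_1^0$, and $u\sim\mathcal N(0,K_{\ell-1})$ for $\ell\ge2$. These matrices are positive definite: for $\ell=1$ because the frequencies $\pm x_i$ are distinct, and afterwards because $u$ has full support. For $\ell\ge2$,
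$$C_\ell^{ij}=e^{-(K^{ii}_{\ell-1}+K^{jj}_{\ell-1})/2}\cosh K^{ij}_{\ell-1}>0.$$
The limiting NTK of the biases is the positive definite matrix
$$H_{ij}=1+\sum_{\ell=1}^{L-1}\prod_{q=\ell}^{L-1}C_q^{ij}\qquad(i,j\le m).$$
The frozen kernel predicts $r^{\rm lin}(t)=e^{-tH}y^e+o(1)$ (Appendix A.4).

## 3 Feature learning in deep networks

### 3.1 A criterion for lazy training

Fix a pair $\pm x_i$ and write $z_\ell(\pm x_i)=\pm\hat u_\ell+\hat e_\ell/\sqrt N$. Put $\hat\epsilon_\ell=\sqrt N\sin(\hat e_\ell/\sqrt N)$ and $\hat k_\ell=\hat\epsilon_\ell\cos\hat u_\ell$. The addition formula gives the exact identities
$$\hat e_1=\sqrt Nb_1,\qquad \hat e_\ell=W_\ell\hat k_{\ell-1}+\sqrt Nb_\ell,\qquad E_i=\langle\sqrt NW_L^\top,\hat k_{L-1}\rangle+b_L. \tag{3}$$
The even part is thus a second network, gated by $\cos\hat u_\ell$. Its readout carries a factor $1/N$. Its vectors $\sqrt NW_L$ and $\sqrt Nb_\ell$ are trained at rate $N$, and its hidden matrices at rate $1$. These are the maximal-update scalings.

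It remains to prove that the gates do move, even though the odd output is held in place by a much stiffer force. Define
$$d_\ell(t)=\max_k\|z_\ell(x_k;\theta(t))-z_\ell(x_k;\theta^0)\|,$$
the root-mean-square displacement per neuron.

**Theorem 3.1 (Criterion for lazy training).** *Let $L\ge3$. There is $\varepsilon_0>0$, depending only on $L$, $\omega_0$ and the inputs, with the following properties.*

*(i) If $y^e=0$, the loss tends to zero w.h.p. Moreover $\sup_td_\ell(t)\to0$ for every $\ell<L$, and $\sup_t\max_{\mathcal D}|\Psi_t-\Psi_t^{\rm lin}|\to0$, in probability.*

*(ii) If $y^e\neq0$, then for each fixed $0<t\le\varepsilon_0/(1+Y)$, w.h.p.*
$$d_\ell(t)\asymp(tY)^2\quad(2\le\ell\le L-1),\qquad |r(t)-r^{\rm lin}(t)|\asymp(tY)^3 .$$

**Remark 3.1.** A single antipodal pair whose labels are not opposite suffices for (ii). The size of the labels is unrestricted.

**Remark 3.2.** The largest NTK eigenvalue has order $N$, so stable gradient steps have size $O(1/N)$. A fixed time $t$ then corresponds to at least order $N$ steps, beyond the horizon of Yang and Hu (2021).

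### 3.2 The learned features

At $\theta^0$, let $u^i_\ell=z_\ell(x_i)$, $s^i_\ell=\sin u^i_\ell$, $c^i_\ell=\cos u^i_\ell$ and $\alpha=\sqrt N(W_L^0)^\top$. Four passes through the initial network define
$$\begin{aligned}
p^i_{L-1}&=\alpha, & g^i_\ell&=c^i_\ell p^i_\ell,\qquad p^i_{\ell-1}=(W^0_\ell)^\top g^i_\ell,\\
e_1^{ij}&=g_1^j, & e^{ij}_\ell&=g^j_\ell+W^0_\ell(c^i_{\ell-1}e^{ij}_{\ell-1}),\\
\gamma_L^{ij}&=0, & \gamma^{ij}_\ell&=c^i_\ell\,(W^0_{\ell+1})^\top\gamma^{ij}_{\ell+1}-s^i_\ell p^i_\ell e^{ij}_\ell,\\
v^k_1[M]&=0, & v^k_\ell[M]&=\textstyle\sum_{i,j\le m}M_{ij}K^{ki}_{\ell-1}\gamma^{ij}_\ell+W^0_\ell(c^k_{\ell-1}v^k_{\ell-1}[M]),
\end{aligned}\tag{4}$$
where $M$ is any $m\times m$ matrix.

**Proposition 3.1.** *W.h.p., $\max_k\|v^k_\ell[M]\|\asymp|M|$ for all $M$ and all $2\le\ell\le L-1$.*

**Theorem 3.2 (Features after training).** *Let $L\ge3$ and $0<Y\le\varepsilon_0$, with $y^o$ arbitrary. W.h.p. the flow converges to a point $\theta^\infty$ of zero loss, and for all $k$ and all $\ell<L$,*
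$$\big\|z_\ell(x_k;\theta^\infty)-u^k_\ell-v^k_\ell[M_\infty]\big\|\lesssim Y^{7/3},\qquad M_\infty=\int_0^\infty e^{-tH}y^e(y^e)^\top(I-e^{-tH})H^{-1}\,dt .$$
*In particular, $d_\ell(\infty)\asymp Y^2$ for $2\le\ell\le L-1$.*

The proofs are in Appendices A.1–A.6. The main obstacle is that the force on the gates is an entrywise product of two trained vectors, each controlled only in mean square. We first identify this force against test vectors built from the initial weights. The dissipation of the loss then gives an estimate in norm, in the spirit of Sandier and Serfaty (2004).

## 4 One hidden layer and extrapolation beyond the Neural Tangent Kernel

With one hidden layer the frequencies stay fixed, but training is still nonlinear and can be solved for all labels. Let $\mathbf c(w)=(\cos w\cdot x_i)_{i\le n}$, and for $\lambda\in\mathbb R^n$ define
$$f_\lambda(x)=\sum_i\lambda_i+\tfrac12\,\mathbb E_w\big[\sinh(2\lambda\cdot\mathbf c(w))\cos(w\cdot x)\big]. \tag{5}$$

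**Theorem 4.1 (Learned even function).** *Let $L=2$ and $m=n$, with arbitrary labels. There is a unique $\lambda_*$ with $f_{\lambda_*}(x_i)=y^e_i$ for all $i$. W.h.p. the flow converges to zero loss. The even part of the trained network converges to $f_{\lambda_*}$, locally uniformly in probability.*

Replacing $\frac12\sinh2\varphi$ by $\varphi$ in (5) gives the NTK interpolant. That interpolant is linear in the labels and tends to a constant far from the data. The true limit behaves differently.

**Corollary 4.1.** *Let $n_0=1$, $m=n\ge2$, $x_i=(i-\frac12)h$, and let $\omega_0=\pi/h$ be the Nyquist frequency. Take the labels $A\cos\omega x$ with $0<\omega<\frac23\omega_0$. As $A\to\infty$, $f_{\lambda_*}(x)/A\to\cos\omega x$ locally uniformly on the whole line.*

Both statements are proved in Appendix A.7.

## 5 Discussion, conclusion, perspectives

Zero biases split the training of a `SIREN` on a centred grid into two phases. The odd half of the signal is fitted in a time that vanishes with the width. The even half takes a time of order one, during which the frozen NTK is wrong by a width-independent amount.

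The analysis concerns gradient flow at fixed depth, with zero initial biases in all layers, including the first. It does not cover Adam, which Combette et al. (2025) use in their experiments. For deep networks with a large even part, we prove that the features move, but convergence and the full limiting dynamics remain open.

## References

- Basri, Jacobs, Kasten, Kritchman (2019). The convergence rate of neural networks for learned functions of different frequencies. NeurIPS.
- Belbute-Peres, Kolter (2022). Simple initialization and parametrization of sinusoidal networks via their kernel bandwidth. arXiv:2211.14503.
- Berthier, Montanari, Zhou (2023). Learning time-scales in two-layers neural networks. arXiv:2303.00055.
- Candès, Fernandez-Granda (2014). Towards a mathematical theory of super-resolution. Comm. Pure Appl. Math.
- de Castro, Gamboa (2012). Exact reconstruction using Beurling minimal extrapolation. J. Math. Anal. Appl.
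- Chizat, Oyallon, Bach (2019). On lazy training in differentiable programming. NeurIPS.
- Combette, Venaille, Pustelnik (2025). A new initialisation to control gradients in sinusoidal neural network. arXiv:2512.06427.
- Combette, Pustelnik, Venaille (2026). Correlation flow governs learning at criticality. arXiv:2608.08350.
- Golikov, Yang (2022). Non-Gaussian tensor programs. NeurIPS.
- Haas, Bordt, von Luxburg, Vankadara (2025). On the surprising effectiveness of large learning rates under standard width scaling. NeurIPS.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.
- Lee et al. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS.
- Lewkowycz et al. (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
- Sandier, Serfaty (2004). Gamma-convergence of gradient flows with applications to Ginzburg–Landau. Comm. Pure Appl. Math.
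- Sitzmann et al. (2020). Implicit neural representations with periodic activation functions. NeurIPS.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. COLT.
- Yang (2020). Tensor programs III: neural matrix laws. arXiv:2009.10685.
- Yang, Hu (2021). Feature learning in infinite-width neural networks. arXiv:2011.14522.

## A Mathematical Appendix

### A.1 Vectors at initialisation

Call a vector *tame* if it is built from $\alpha$ and the columns of $W^0_1$ by a fixed finite sequence of operations of two kinds:

- multiplication by a square matrix $W^0_\ell$, $2\le\ell\le L-1$, or by its transpose;
- a smooth entrywise map whose derivatives of all orders are polynomially bounded.

We use the Master Theorem of Yang (2020, Theorem 2.10). Golikov and Yang (2022) extend it, for such maps, to matrices with independent centred entries of variance $1/N$ and $q$-th moments $O_q(N^{-q/2})$. Our uniform initial vectors are admissible entrywise images of Gaussian ones.

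The theorem assigns a random variable $Z^f$ to each tame $f$. Averages of admissible functions of the entries converge to the corresponding expectations. Entrywise maps act directly on the $Z$'s. If $Q$ is one of the matrices or transposes, then
$$Z^{Qf}=\Gamma^{Qf}+\sum_gZ^g\,\mathbb E\frac{\partial Z^f}{\partial\Gamma^{Q^\top g}}, \tag{6}$$
where the sum is over the products $Q^\top g$ already formed. For fixed $Q$, the $\Gamma^{Qf}$ are centred and jointly Gaussian, with covariances $\mathbb EZ^fZ^{f'}$. The families attached to different $Q$, including $Q$ and $Q^\top$, are independent of each other and of the initial variables.

We need two consequences.

**Moments.** Each norm $\|f\|_q$ of a tame vector is bounded w.h.p. Only finitely many such bounds are used below.

**Sign rule.** A polynomial in inner products of tame vectors that is odd under $\alpha\mapsto-\alpha$ tends to zero, since its law is symmetric and its limit is deterministic. In (4), the vectors $p,g,e$ are odd in $\alpha$, and $s,c,\gamma$ are even.

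W.h.p. we also have $\|W^0_\ell\|_{\rm op}\lesssim1$ for $\ell\ge2$ (Vershynin, 2018, Theorem 4.4.5), and $\mathcal L(\theta^0)\le\log N$ because $\mathbb E\Psi_{\theta^0}(x)^2\le1$. We work on these events throughout.

### A.2 Proof of Proposition 3.1

The quadratic form $\sum_k\|v^k_\ell[M]\|^2$ converges to a deterministic one. It suffices to show that the limit is nonzero for each $M\ne0$.

Extend $M$ by zeros to an $n\times n$ matrix, and put $e^i=\sum_jM_{ij}e^{ij}$ and $\gamma^i=\sum_jM_{ij}\gamma^{ij}$. We use the same letters for vectors and their limiting variables. In layer $\ell$, the forward variables, created by $W_\ell^0$, are independent of the backward ones, created by $(W^0_{\ell+1})^\top$. We apply (6) to each pass in (4).

*First pass.* The correction in (6) involves $\mathbb E[s^i_\ell p^i_\ell]$, which vanishes by downward induction. So $p_\ell$ is centred and independent of the forward variables, with
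$$P^{ij}_\ell:=\mathbb Ep^i_\ell p^j_\ell=\prod_{q=\ell+1}^{L-1}C^{ij}_q>0 .$$

*Second pass.* Upward induction gives
$$e^i_\ell=\sum_jM_{ij}B^{ij}_\ell c^j_\ell p^j_\ell+\xi^i_\ell,\qquad B^{ij}_1=1,\quad B^{ij}_\ell=1+C^{ij}_{\ell-1}B^{ij}_{\ell-1},$$
where $\xi^i_\ell$ is a forward Gaussian and $\xi_1^i=0$. All $B^{ij}_\ell$ are positive, since $C_1^{ij}>-1$ and $C^{ij}_\ell>0$ for $\ell\geq2$.

*Third pass.* We have $\mathbb E[\partial\gamma^i_{\ell+1}/\partial\xi^i_{\ell+1}]=-\mathbb E[s^i_{\ell+1}p^i_{\ell+1}]=0$. Therefore
$$\gamma^i_\ell=c^i_\ell\Big(\zeta^i_\ell+\sum_jS^{ij}_\ell s^j_\ell\Big)-s^i_\ell p^i_\ell e^i_\ell,$$
where $\zeta^i_\ell$ is a backward Gaussian and $S^{ij}_\ell=\mathbb E[\partial\gamma^i_{\ell+1}/\partial u^j_{\ell+1}]$. Both vanish for $\ell=L-1$. Averaging $\gamma^i_\ell$ over the backward variables gives $h^i_\ell(u_\ell)$, where
$$h^i_\ell(u)=\sum_j\big(S^{ij}_\ell\cos u^i\sin u^j-M_{ij}B^{ij}_\ell P^{ij}_\ell\sin u^i\cos u^j\big),\qquad S^{ij}_{\ell-1}=\mathbb E\,\partial_jh^i_\ell(u_\ell).$$

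This trigonometric vector field is nonzero. If $M_{ij}\ne0$ for some $i\ne j$, the term $\sin u^i\cos u^j$ cannot cancel. If $M$ is diagonal, downward induction gives $h^i_\ell=-\frac12M_{ii}a^i_\ell\sin2u^i$, with $a^i_L=0$ and
$$a^i_\ell=B^{ii}_\ell P^{ii}_\ell+a^i_{\ell+1}e^{-2K^{ii}_\ell}>0 .$$

*Fourth pass.* Since $\partial\gamma^i_\ell/\partial\zeta^i_\ell=c^i_\ell$, the variable $v^k_\ell$ is the sum of $\sum_i\Theta^{ki}_\ell\gamma^i_\ell$, a forward Gaussian, and a linear combination of the $g^j_\ell$. Here $\Theta_1=0$ and
$$\Theta^{ki}_\ell=K^{ki}_{\ell-1}+C^{ki}_{\ell-1}\Theta^{ki}_{\ell-1}.$$
By the Schur product theorem, $\Theta_\ell$ is positive definite for $\ell\ge2$. Consequently
$$\mathbb E[v_\ell\mid u_\ell]=\Theta_\ell h_\ell(u_\ell)+\text{a linear function of }u_\ell .$$
The first term is bounded and nonzero, and $u_\ell$ has full support. The sum cannot vanish almost surely. ∎

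### A.3 Perturbation estimates

Write $X\lesssim D^{p-}$ if $X\le C_\kappa D^{p-\kappa}$ for every small $\kappa>0$. For $\phi$ tame, $F\in\{\sin,\cos\}$ and arbitrary vectors $z,z'$,
$$\|\phi\,(F(z)-F(z'))\|\lesssim\|z-z'\|^{1-},\qquad \|\phi\,(F(z)-F(z')-F'(z')(z-z'))\|_1\lesssim\|z-z'\|^{2-}. \tag{7}$$
Indeed, the two brackets are entrywise at most $2|z-z'|^{1-\kappa}$ and $2|z-z'|^{2-\kappa}$, and Hölder's inequality applies with $\|\phi\|_{2/\kappa}$.

Let $\tilde g_\ell(x)=\sqrt N\,\partial\Psi/\partial z_\ell$ and $\tilde p_\ell(x)=\sqrt N\,\partial\Psi/\partial(\sin z_\ell)$. Put $\Delta W=W-W^0$ and $G_i=\nabla_bE_i$. At initialisation,
$$G_i^0=(g^i_1/\sqrt N,\dots,g^i_{L-1}/\sqrt N,1),$$
so $G_i^0\cdot G_j^0\to H_{ij}$ by the first pass above. Define directions $U^{ij}$ in weight space by
$$U^{ij}_1=0,\qquad U^{ij}_\ell=g^i_\ell\otimes(c^i_{\ell-1}e^{ij}_{\ell-1})+\gamma^{ij}_\ell\otimes s^i_{\ell-1}\ \ (1<\ell<L),\qquad U^{ij}_L=\frac{(c^i_{L-1}e^{ij}_{L-1})^\top}{\sqrt N},$$
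and let $U[M]=\sum M_{ij}U^{ij}$.

**Lemma A.1.** *Suppose $|\theta-\theta^0|\le1$ and $|\Delta W|+N^{-1/2}\le D\le2$.*

*(a) For $\ell<L$, we have $\|z_\ell(\pm x_i)\mp u^i_\ell\|\lesssim D$ and $\|\tilde p_\ell(\pm x_i)-p^i_\ell\|+\|\tilde g_\ell(\pm x_i)-g^i_\ell\|\lesssim D^{1-}$. The gradients $\nabla_b\Psi(\pm x_i)$ and $N^{-1/2}\nabla_W\Psi(\pm x_i)$ are bounded and lie within $O(D^{1-})$ of their initial values.*

*(b) $(G_i-G_i^0)\cdot G^0_j=U^{ij}\cdot\Delta W+O(D^{2-}+N^{-1/2})$.*

*Proof.* We omit the data indices.

(a) The forward bound follows by induction from (1), since $\|b_\ell\|\le N^{-1/2}$. For the backward bound, start from $\|\tilde p_{L-1}-\alpha\|=|\Delta W_L|$ and apply (7) in
$$\tilde g_\ell-g_\ell=(\tilde p_\ell-p_\ell)\cos z_\ell+p_\ell(\cos z_\ell-c_\ell),\qquad \tilde p_{\ell-1}-p_{\ell-1}=W_\ell^\top(\tilde g_\ell-g_\ell)+\Delta W_\ell^\top g_\ell .$$
The blocks of $\nabla_b\Psi$ are $\tilde g_\ell/\sqrt N$ and $1$. Those of $N^{-1/2}\nabla_W\Psi$ are $\tilde g_1x^\top/N$, $\tilde g_\ell\otimes\sin z_{\ell-1}$ and $N^{-1/2}(\sin z_{L-1})^\top$. This proves (a).

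(b) Since $\Psi(-x;W,b)=-\Psi(x;W,-b)$, the vector $G_i$ is the average of $\nabla_b\Psi(x_i)$ at $(W,b)$ and at $(W,-b)$. It suffices to treat one of these. We have
$$\nabla_b\Psi(x_i)\cdot G_j^0=1+N^{-1/2}W_L\sigma_{L-1},\qquad \sigma_\ell=\tau_\ell\cos z_\ell,\quad \tau_1=g_1^j,\quad\tau_\ell=g^j_\ell+W_\ell\sigma_{\ell-1}.$$
By (7) and induction, $\|\tau_\ell-e_\ell\|+\|\sigma_\ell-c_\ell e_\ell\|\lesssim D^{1-}$. Telescoping $\langle p_\ell,\sigma_\ell-c_\ell e_\ell\rangle$ shows that the change from $\theta^0$ equals
$$N^{-1/2}\Delta W_L\sigma_{L-1}+\sum_{\ell=2}^{L-1}\langle g_\ell,\Delta W_\ell\sigma_{\ell-1}\rangle+\sum_{\ell=1}^{L-1}\langle p_\ell,(\cos z_\ell-c_\ell)\tau_\ell\rangle .$$
Put $\Delta z_\ell=z_\ell-u_\ell$. By (7), we may replace $\sigma$ by $ce$, then $\tau$ by $e$, then $\cos z-c$ by $-s\Delta z$, at a cost $O(D^{2-})$. By the recursion for $\gamma$, the last sum becomes
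$$\langle\gamma_1,\Delta z_1\rangle+\sum_{\ell=2}^{L-1}\big\langle\gamma_\ell,\ \Delta W_\ell\sin z_{\ell-1}+W^0_\ell(\sin z_{\ell-1}-s_{\ell-1}-c_{\ell-1}\Delta z_{\ell-1})+b_\ell\big\rangle .$$
Here $\|\Delta z_1\|+\|b_\ell\|\lesssim N^{-1/2}$, and $(W^0_\ell)^\top\gamma_\ell$ is tame. By (7), this expression equals $\sum_{\ell=2}^{L-1}\langle\gamma_\ell,\Delta W_\ell s_{\ell-1}\rangle$ up to the stated error. The surviving terms add up to $U^{ij}\cdot\Delta W$. ∎

### A.4 The fast phase

**Lemma A.2.** *There is a constant $\delta>0$ such that, in the ball $|\theta-\theta^0|\le\delta$,*
$$|\mu|\lesssim|\dot W|+|b||r|,\qquad |r|+|\mu|\lesssim|\dot\theta| . \tag{8}$$

*Proof.* By (3), $\|\hat k_\ell\|\le\|\hat e_\ell\|\lesssim|b|$, so $|E|+|\nabla_{W_L}E_i|\lesssim|b|$. By Lemma A.1(a) and $K_{L-1}\succ0$, the vectors $N^{-1/2}\nabla_{W_L}O_i$ have a uniformly positive Gram matrix for small $\delta$. The $W_L$ component of (2) then gives the first inequality. The $b$ component reads
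$$\dot b=\sum_ir_iG_i+O(N^{-1/2}|\mu|). \tag{9}$$
Since $H\succ0$, it gives $|r|\lesssim|\dot b|+N^{-1/2}|\mu|$ for small $\delta$. The second inequality follows for large $N$. ∎

We have $\int_0^\infty|\dot\theta|^2\le\log N$, so the path has length $o(1)$ on $[0,N^{-1/2}]$. By (8), $\int|\mu|^2\lesssim\log N$ as long as the path stays in the ball. Hence there is $t_*\le N^{-1/2}$ with
$$|\mu(t_*)|^2/N=o(1),\qquad \mathcal L(t_*)=Y^2/2+o(1). \tag{10}$$
Also by (8), $|\nabla\mathcal L|^2\ge a_0\mathcal L$ in the ball, for a constant $a_0>0$. Until the path leaves the ball, and for $t'\ge t\ge t_*$,
$$\mathcal L(t)\le\mathcal L(t_*)e^{-a_0(t-t_*)},\qquad\int_t^{t'}|\dot\theta|\lesssim\sqrt{\mathcal L(t)} . \tag{11}$$

For the linearised flow, (8) and (9) hold everywhere with the initial gradients, and $E^{\rm lin}_i=G_i^0\cdot b$. Thus $r^{\rm lin}(t)=e^{-tH}y^e+o(1)$ for fixed $t$.

### A.5 Motion of the weights

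**Proposition A.1.** *Let $Y,T>0$ and $\eta=YT$. Suppose that $\eta\le\eta_0$, a small constant, and that $T\le\eta^{-1/4}$. Put $M(t)=\int_0^tr\lambda^\top$. W.h.p., for all $t\le T$,*
$$|\Delta W(t)|\lesssim\eta^2,\qquad|\Delta W(t)-U[M(t)]|\lesssim\eta^{5/2}.$$

*Proof.* **Step 1: a priori bounds.** Until the path leaves the ball, (10) gives $|r|\le2Y$. Since $N^{-1/2}\int_0^T|\mu|=o(1)$, equation (9) gives $|\lambda|+|b|+|E|\lesssim\eta$. Therefore
$$\int_{t_*}^t|\dot\theta|^2\le\tfrac12Y^2-\tfrac12|y^e-E(t)|^2+o(1)\lesssim Y\eta .$$
By Cauchy–Schwarz, the path has length $O(\eta)$. For small $\eta_0$, it stays in the ball up to time $T$. Set
$$D=\eta^2+\int_0^T|\dot W|,\qquad V=U[r\lambda^\top],\qquad\varrho=|\dot W|+\eta|r| .$$
Then $\eta^2\le D\lesssim\eta$ and $\int_0^T\varrho\lesssim D$, and (8) gives $|\mu|\lesssim\varrho$. As $Y$ and $T$ are fixed, every $o(1)$ term can be absorbed in the errors below.

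**Step 2: the even forward pass.** By (9) and Lemma A.1(a),
$$b=\sum_j\lambda_jG^0_j+O(\eta D^{1-}). \tag{12}$$
Fix $i\le m$ and omit it. Put $\bar e_\ell=\sum_j\lambda_je^{ij}_\ell$, $\bar\gamma_\ell=\sum_j\lambda_j\gamma^{ij}_\ell$ and $\hat q_\ell=\hat\epsilon_\ell\sin\hat u_\ell$. We have $\|\hat u_\ell-u_\ell\|\lesssim D$ and $\|\hat\epsilon_\ell-\bar e_\ell\|\le\|\hat e_\ell-\bar e_\ell\|+\|\bar e_\ell^3\|/N$. Induction in (3), using (7) and (12), gives
$$\|\hat e_\ell-\bar e_\ell\|+\|\hat k_\ell-c_\ell\bar e_\ell\|+\|\hat q_\ell-s_\ell\bar e_\ell\|\lesssim\eta D^{1-}. \tag{13}$$

**Step 3: the velocity against test directions.** We claim that, for all $j,k\le m$,
$$|(\dot W-V)\cdot U^{jk}|\lesssim\varrho D^{1-}. \tag{14}$$
At $\theta^0$, the products $N^{-1/2}\nabla_WO_i\cdot U^{jk}$ tend to zero by the sign rule. By Lemma A.1(a), the $\mu$ terms in (2) therefore contribute $O(\varrho D^{1-})$.

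For the $r$ terms, split into even and odd parts:
$$\sin z_\ell(\pm x_i)=\pm\hat s_\ell+\frac{\hat k_\ell}{\sqrt N},\qquad\cos z_\ell(\pm x_i)=\hat c_\ell\mp\frac{\hat q_\ell}{\sqrt N},\qquad\tilde g_\ell(\pm x_i)=\hat g_\ell\pm\frac{\hat\gamma_\ell}{\sqrt N}.$$
Let $\hat p_\ell$ be the even part of $\tilde p_\ell$. With $\hat\gamma_L=0$, backpropagation gives exactly, for $2\le\ell\le L-1$,
$$\hat\gamma_\ell=\hat c_\ell\,W_{\ell+1}^\top\hat\gamma_{\ell+1}-\hat q_\ell\hat p_\ell,\qquad\nabla_{W_\ell}E_i=\hat g_\ell\otimes\hat k_{\ell-1}+\hat\gamma_\ell\otimes\hat s_{\ell-1}, \tag{15}$$
and $\nabla_{W_L}E_i=\hat k_{L-1}^\top/\sqrt N$.

By (2) and (15), $|\sum_ir_i\hat\gamma^i_\ell\otimes\hat s^i_{\ell-1}|\lesssim\varrho$. For small $\eta_0$, the Gram matrix of the $\hat s^i_{\ell-1}$ is uniformly positive. Hence, using the recursion in (15) for the second bound,
$$|r_i|\,\|\hat\gamma_\ell\|\lesssim\varrho,\qquad|r_i|\,\|\hat q_\ell\hat p_\ell\|\lesssim\varrho. \tag{16}$$

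Let $X=r_i(\hat q_\ell\hat p_\ell-s_\ell\bar e_\ell p_\ell)$. Then $\|X\|\lesssim\varrho$ by (16), and $\|X\|_1\lesssim\varrho D^{1-}$ by (13), Lemma A.1(a) and Cauchy–Schwarz. For tame $\phi$, the moment bounds give $\|\phi\mathbf 1_{|\phi|>D^{-\kappa}}\|\le C_\kappa D$. Splitting $\phi$ at this level yields $|\langle\phi,X\rangle|\lesssim\varrho D^{1-}$. Next,
$$r_i(\hat\gamma_\ell-\bar\gamma_\ell)=r_i\big[(\hat c_\ell-c_\ell)W_{\ell+1}^\top\hat\gamma_{\ell+1}+c_\ell\,\Delta W_{\ell+1}^\top\hat\gamma_{\ell+1}+c_\ell\,(W^0_{\ell+1})^\top(\hat\gamma_{\ell+1}-\bar\gamma_{\ell+1})\big]-X .$$
Pair this with $\phi$. The first two terms are $O(\varrho D^{1-})$ by (7) and (16). The third is the same pairing one layer higher, with the tame vector $W^0_{\ell+1}(c_\ell\phi)$. Downward induction gives
$$|r_i\langle\phi,\hat\gamma_\ell-\bar\gamma_\ell\rangle|\lesssim\varrho D^{1-}.$$

This controls the pairing of $r_i(\hat\gamma_\ell-\bar\gamma_\ell)\otimes s_{\ell-1}$ with $U^{jk}_\ell$, which is a sum of outer products of tame vectors. In layers $\ell\ge2$, all other terms of $\sum_ir_i\nabla_WE_i-V$ have norm $O(\varrho D^{1-})$, by (13), (16) and Lemma A.1(a). Since $U_1^{jk}=0$, (14) follows.

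**Step 4: the energy estimate.** Define
$$R_i=E_i-G^0_i\cdot b-\sum_j\lambda_jU^{ij}\cdot\Delta W .$$
Since $E(W,0)=0$, we have $E_i=\int_0^1G_i(W,ab)\cdot b\,da$. Lemma A.1 and (12) then give $|R|\lesssim\eta D^{2-}$. Differentiating $R_i$ and using (9) and Lemma A.1,
$$\dot R_i=\Big(\nabla_WE_i-\sum_j\lambda_jU^{ij}\Big)\cdot\dot W+O(YD^{2-}+N^{-1/2}|\mu|).$$
Take the product of the $W$ component of (2) with $\dot W$, and use $\nabla_WO_i\cdot\dot W=-\dot\mu_i/\sqrt N-\nabla_bO_i\cdot\dot b$. With (8), this gives
$$(\dot W-V)\cdot\dot W=r\cdot\dot R-\frac{d}{dt}\frac{|\mu|^2}{2N}+O\big(Y^2D^{2-}+N^{-1/2}|\dot\theta|^2\big).$$

Integrate over $[t_*,T]$. By (10), the $\mu$ term contributes at most $o(1)$, and so does the last error. For the first term, write
$$r\cdot\dot R=\frac d{dt}\big(r\cdot R+\tfrac12|R|^2\big)-R\cdot\frac d{dt}(r+R).$$
The definition of $R$ and Step 1 show that $r+R$ has total variation $O(\eta)$. Thus
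$$\int_{t_*}^T(\dot W-V)\cdot\dot W\lesssim(Y+\eta)\eta D^{2-}.$$
By (14), we also have $\int_0^T|(\dot W-V)\cdot V|\lesssim Y\eta D^{2-}$.

**Step 5: conclusion.** Let $J=\int_0^T|\dot W-V|$. The interval $[0,t_*]$ contributes $o(1)$. The last two bounds, with $\kappa=1/4$, and Cauchy–Schwarz give
$$J^2\lesssim(1+T)\eta^2D^{7/4}\lesssim\eta^2D^{3/2},$$
because $1+T\lesssim\eta^{-1/4}\lesssim D^{-1/4}$. Since $\int_0^T|V|\lesssim\eta^2$ and $D\ge\eta^2$,
$$D\lesssim\eta^2+\eta D^{3/4}\le\eta^2+\eta^{1/2}D .$$
For small $\eta_0$, this forces $D\lesssim\eta^2$, and then $J\lesssim\eta^{5/2}$. ∎

### A.6 Proof of Theorems 3.1 and 3.2

We first draw two consequences of Proposition A.1.

*Features.* The sign rule gives $U^{ij}_\ell s^k_{\ell-1}=K^{ki}_{\ell-1}\gamma^{ij}_\ell+o(1)$ in $\|\cdot\|$. Also $\|\sin(u+\Delta z)-\sin u-v\cos u\|\le\|\Delta z-v\|+\|v^2\|$. Induction in (1) therefore yields
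$$\|z_\ell(x_k;\theta(t))-u^k_\ell-v^k_\ell[M(t)]\|\lesssim\eta^{5/2}. \tag{17}$$

*Residuals.* Integrate (9), apply Lemma A.1(b), and use $|R|\lesssim\eta^4$. This gives $E=H\lambda+F$, where
$$F_i(t)=\sum_j\lambda_j(t)\,U^{ij}\cdot\Delta W(t)+\int_0^t\sum_jr_j\,U^{ji}\cdot\Delta W+O(\eta^4)=O(\eta^3).$$
Since $\dot\lambda=y^e-H\lambda-F$, variation of constants gives
$$\lambda=(I-e^{-tH})H^{-1}y^e+O(\min(1,T)\eta^3),\qquad r=e^{-tH}y^e-F+O(\min(1,T)\eta^3). \tag{18}$$

**Theorem 3.1(ii).** Take $T\le\varepsilon_0/(1+Y)$, so that $T,\eta\le\varepsilon_0$. Put $\bar y=y^e/Y$. As $r=y^e+O(\eta)$,
$$M(t)=\tfrac12t^2Y^2\,\bar y\bar y^\top+O(T\eta^2).$$
For small $\varepsilon_0$, Proposition 3.1 and (17) give $d_\ell(T)\asymp\eta^2$. Substituting in $F$,
$$\bar y\cdot F(T)=\big(\tfrac12+\tfrac16\big)\eta^3\,|U[\bar y\bar y^\top]|^2+O\big((T+\sqrt\eta)\eta^3\big).$$
Since $v^k_2[M]=U_2[M]s^k_1+o(|M|)$, Proposition 3.1 gives $|U[\bar y\bar y^\top]|\gtrsim1$. By (18), $|r(T)-r^{\rm lin}(T)|\asymp\eta^3$.

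**Theorem 3.1(i).** By (10) and (11), the whole path has length $o(1)$ and the loss tends to zero. By Lemma A.1(a), the features and the NTK divided by $N$ change by $o(1)$, uniformly in time. The initial residual is bounded in probability. So for each fixed $S$, the true and linearised residuals differ by $o(1)$ on $[0,S/N]$.

Up to $o(1)$, the initial NTK divided by $N$ has a positive definite $O$ block and vanishes elsewhere. As $r(0)=0$, both residuals at time $S/N$ are at most $e^{-a_1S}$ times the initial one, plus $o(1)$, for a constant $a_1>0$. Their norms never increase. Letting $S\to\infty$ finishes the proof.

**Theorem 3.2.** For small $Y$, (10) and (11) keep the path in the ball and give convergence to zero loss. Take $T=A\log(1/Y)$, with a constant $A$ so large that the path after time $T$ has length $O(Y^3)$ and $|e^{-TH}|\lesssim Y^2$. Proposition A.1 applies for small $\varepsilon_0$, and (18) gives $M(T)=M_\infty+O(\eta^3)$.

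In the ball, $\theta\mapsto z_\ell(x_k)$ is Lipschitz for $\|\cdot\|$. Since $\eta^{5/2}\lesssim Y^{7/3}$, the expansion follows from (17). Finally,
$$M_\infty+M_\infty^\top=(H^{-1}y^e)(H^{-1}y^e)^\top,$$
so $|M_\infty|\asymp Y^2$, and Proposition 3.1 gives $d_\ell(\infty)\asymp Y^2$. ∎

### A.7 One hidden layer

**Proof of Theorem 4.1.** The map $\lambda\mapsto(f_\lambda(x_i))_i$ is the gradient of
$$\tfrac12\Big(\sum_i\lambda_i\Big)^2+\tfrac14\,\mathbb E\cosh(2\lambda\cdot\mathbf c(w)),$$
whose Hessian dominates $C_1$. It is therefore a bijection with Lipschitz inverse.

Give each neuron a frequency $w$, an output weight $\alpha/\sqrt N$ and a bias $b=\beta/\sqrt N$. Put $\mathbf s=(\sin w\cdot x_i)_i$. The output bias equals $\sum_i\lambda_i$, and (2) reads
$$\dot\alpha=\sqrt N\sin b\;r\cdot\mathbf c+\cos b\;\mu\cdot\mathbf s,\qquad\dot\beta=\alpha\Big(\cos b\;r\cdot\mathbf c-\frac{\sin b}{\sqrt N}\,\mu\cdot\mathbf s\Big),\qquad|\dot w|\lesssim\frac{|\alpha|(|\beta||r|+|\mu|)}N .$$

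Choose $a>0$ with $C_1,K_1\succeq2aI$, and let $\Lambda=(Y+1)/a$. Stop the flow when $\int_0^t|r|$ reaches $\Lambda$ or $\chi(t):=\int_0^t|\mu|$ reaches $1$. Constants may now depend on $\Lambda$.

Before stopping, Gronwall's inequality and $|\alpha^0|\le\sqrt3$ bound $\alpha$ and $\beta$ uniformly over the neurons. Hence $w=w^0+O(1/N)$. Solving the equations for $\alpha\pm\beta$, with $\varphi=\lambda\cdot\mathbf c(w^0)$, gives
$$\alpha=\alpha^0\cosh\varphi+O(\chi+1/N),\qquad\beta=\alpha^0\sinh\varphi+O(\chi+1/N). \tag{19}$$

The residuals satisfy $\dot\mu=-N(P\mu+Xr)$ and $\dot r=-Br-X^\top\mu$. Up to $O(1/N)$, with sums over the neurons,
$$P=\frac1N\sum\mathbf s\mathbf s^\top,\qquad X=\frac1N\sum\beta\,\mathbf s\mathbf c^\top,\qquad B=\mathbf 1\mathbf 1^\top+\frac1N\sum(\alpha^2+\beta^2)\,\mathbf c\mathbf c^\top .$$
The variable $\alpha^0$ is centred, has variance $1$, and is independent of $w^0$. The uniform law of large numbers on $|\lambda|\le\Lambda$ thus gives $P\succeq aI$ and $|X|\le o(1)+O(\chi)$. Integrating the inequality for $\frac d{dt}|\mu|$,
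$$a\chi(t)\le|\mu(0)|/N+\int_0^t|X||r| ,$$
so $\chi=o(1)$ by Gronwall's inequality. Then (19) gives $B\succeq aI$, and therefore $a\int_0^t|r|\le Y+o(1)$. The flow is never stopped.

Both residuals are thus integrable, so the parameters converge and the residuals tend to zero. By (19), the final even part is $f_{\lambda(\infty)}+o(1)$, locally uniformly. It interpolates $y^e$, hence $\lambda(\infty)\to\lambda_*$. ∎

**Proof of Corollary 4.1.** On $[0,\omega_0]$, let
$$\varphi=\lambda_*\cdot\mathbf c,\qquad \sigma=\max|\varphi|,\qquad d\nu_A=\frac{\sinh2\varphi}{2A\omega_0}\,dw .$$
Then $\sigma\asymp|\lambda_*|\to\infty$, and
$$\frac{f_{\lambda_*}(x)}A=\frac1A\sum_i\lambda_{*i}+\int\cos wx\;d\nu_A(w).$$
Multiply the interpolation conditions by $\lambda_{*i}/\sigma$ and sum. This gives
$$\int\frac{|\varphi|}\sigma\,d|\nu_A|\le\frac{\varphi(\omega)}\sigma\le1. \tag{20}$$

The functions $\varphi/\sigma$ are uniformly Lipschitz. For $0<\varepsilon<\frac12$, the set $\{|\varphi|\ge(1-\varepsilon)\sigma\}$ therefore has measure bounded below, and (20) gives $\sinh(2(1-\varepsilon)\sigma)\le C_\varepsilon A$. It follows that $|\lambda_*|/A\to0$ and that $|\nu_A|\{|\varphi|\le(1-2\varepsilon)\sigma\}\to0$. By (20) again, every weak limit point $\nu$ of $\nu_A$ has total variation at most $1$. It also satisfies $\int\cos wx_i\,d\nu=\cos\omega x_i$.

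Put $\tau(w)=\cos(wh/2)/\cos(\omega h/2)$, which lies in $[0,2)$, and $Q=(3\tau-\tau^3)/2$. The function $Q$ is a linear combination of $\cos wx_1$ and $\cos wx_2$, so $\int Q\,d\nu=Q(\omega)=1$. Since $|Q(w)|<1$ for $w\ne\omega$, we conclude that $\nu=\delta_\omega$. ∎
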